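# Lower bounds on redundant work in finite precision s-step Lanczos recurrences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $s$-step biconjugate gradient method analyzed by Carson and Demmel spends $2s-1$ products with $A$ on every $s$ iterations. We determine how much the error in its Lanczos recurrence must grow if fewer products are used. Our model allows worst-case errors in the products only. It covers Krylov methods that are equivalent to Lanczos in exact arithmetic and return their current recurrence at every synchronization. We consider symmetric positive definite matrices of condition number at most 4, and runs whose coefficients are bounded and stay away from breakdown. With $1+\theta$ products per iteration and $\theta$ small, the least possible amplification of errors is $\exp\Theta(s/\theta)$ for a constant block size $s\ge3$, and it is infinite for $\theta=0$. For variable block sizes with a large average $s$ it is $\exp\Theta(s\log\min\{s,1/\theta\})$. We also show that $2s-2$ is the least number of products per outer loop that permits an error bound unaffected by earlier near-breakdowns.

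## 1. Introduction

An $s$-step Krylov subspace method performs $s$ iterations for each global synchronization. The coefficients of those iterations are not yet known when the sparse matrix-vector products (SpMVs) are done. The method therefore multiplies other vectors by $A$, and later recovers the products it needs as linear combinations. These combinations can amplify rounding errors.

Carson and Demmel [2] showed that the normalized residuals of the finite precision $s$-step biconjugate gradient method (BICG) satisfy a Lanczos recurrence with an error term. They converted this term into a perturbation $\delta A$ of the matrix, and bounded the updated residual through a polynomial in $A+\delta A$. Their bound on each column of the error involves one or two outer loops, so errors do not compound. Their algorithm builds two Krylov blocks per outer loop, which nearly doubles the number of SpMVs. Other formulations build only one.

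In this work we ask whether a bound of this kind survives when the extra SpMVs are removed, by any choice of bases and recurrences. We allow worst-case errors in the SpMVs and do all other arithmetic exactly. A method must return its current recurrence at each synchronization. The obstruction already appears for symmetric matrices with spectrum in $[1,4]$, where BICG reduces to the conjugate gradient method (CG). For runs with bounded coefficients that stay away from breakdown, we prove the following.

- With constant block size $s\ge3$ and no extra SpMVs, the worst-case error grows exponentially with the number of outer loops (Theorem 4.1).
- With constant block size $s\ge3$ and a fraction $0<\theta\le1/128$ of extra SpMVs, the optimal amplification is $\exp\Theta(s/\theta)$ (Theorem 4.4).
- With average block size $s\ge32$ and $0\le\theta\le1/32$, it is $\exp\Theta(s\log\min\{s,1/\theta\})$. Repeatedly doubling the block size attains this (Theorem 5.2).

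Theorem 6.1 then shows that $2s-2$ SpMVs per outer loop are necessary and sufficient to shield an outer loop from near-breakdowns in earlier ones. This is one fewer than in [2]. All of our results concern the scaled recurrence error and $\delta A$. They are not bounds on attainable accuracy.

## 2. Related work

We summarize earlier analyses and formulations, and then define the methods that we study.

**2.1. Rounding error analyses.** Paige [13] bounded the error in the classical Lanczos recurrence. Tong and Ye [15] derived residual bounds for BICG from a perturbed recurrence, and [2] extends their work to the $s$-step case. For two-block $s$-step Lanczos, Carson and Demmel [3] obtained Paige's bounds with factors depending on the condition numbers of the individual bases. Carson and Gergelits [4] reduced this dependence from quadratic to linear by using mixed precision. Carson and Ma [5] bounded the backward error of $s$-step GMRES in terms of the condition number of the whole basis, and gave an example of instability. Error propagation in pipelined CG is studied in [7].

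Each of these works treats particular algorithms. The known exponential ill-conditioning of Krylov matrices [1] concerns the monomial basis. We know of no earlier lower bound that relates the recurrence error to the number of extra SpMVs.

Our proofs borrow three general ideas. Revealing a matrix gradually to an algorithm is standard in information-based complexity [12]. Bounding the growth of a recurrence through a leading coefficient goes back to Herman [8]. Comparing the growth of a volume with what measurements can remove follows the data-rate theorems of control theory [11].

**2.2. Formulations of $s$-step methods.** The method of Chronopoulos and Gear [6] and Hoemmen's communication-avoiding CG [9] compute one Krylov block per outer loop and recycle older vectors. The methods in [2, 3, 4] compute two blocks. Imberti and Erhel [10] proposed gradually increasing block sizes for GMRES. Our upper bounds combine these known devices, and our lower bounds show which combinations are optimal.

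**2.3. A class of $s$-step methods.** Norms are Euclidean unless marked otherwise. Indices start at 0, and $e_j$ is a coordinate vector. The input is a symmetric matrix $A$ and a unit vector $b$.

A *method* keeps a list of vectors, initially $b$ alone. Each outer loop $k=0,1,\dots$ consists of finitely many SpMVs followed by one synchronization. In an SpMV, the method forms a linear combination $v$ of listed vectors, called the *argument*, and appends $Av$ to the list. At the synchronization it learns all inner products between listed vectors. The number of SpMVs in an outer loop and the coefficients of their arguments may be any functions of the inner products learned earlier.

These coefficients express each vector as $\psi(A)b$ for a polynomial $\psi$. Let $n_k$ be the largest degree in the list when outer loop $k$ begins, and call $s_k=n_{k+1}-n_k$ the *block size*. An SpMV is *leading* if it raises the largest degree, and *redundant* otherwise. For each $j$, exactly one leading SpMV has an argument of degree $j$, and we denote that polynomial by $v_j$. Outer loop $k$ thus performs $s_k+t_k$ SpMVs, of which $t_k$ are redundant.

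After each synchronization, with $n$ the largest degree, the method returns unit vectors $z_0,\dots,z_n$ and scalars $a_0,\dots,a_{n-1},c_1,\dots,c_n$, formed from the list and the inner products. In exact arithmetic and in the absence of breakdown, these must be the Lanczos vectors and coefficients of $A$ and $b$. We ignore stopping tests.

Let $X_k=t_0+\dots+t_{k-1}$. A method has *average block size $s$* and *redundancy $\theta$* if there is a constant $C$ such that, in every run,

$$k\le n_k/s+C,\qquad X_k\le\theta n_k+C. \tag{2.1}$$

It has *constant block size* $s$ if every $s_k=s$.

For symmetric positive definite $A$, the dual vectors in [2, Algorithm 1] repeat the primal ones, and we do not count them. The normalized residuals are Lanczos vectors up to sign, so that algorithm belongs to the class, with $t_k=s-1$. One-block methods with updated residuals have $t_k=0$. A method that does not form the $z_j$ explicitly can do so without further SpMVs or synchronizations. The class also permits adaptive polynomial bases, reorthogonalization, and arbitrary work on Gram matrices.

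## 3. $s$-step methods in finite precision

In a *run with precision $\epsilon$*, each SpMV returns some vector $\mathrm{fl}(Av)$ with

$$\|\mathrm{fl}(Av)-Av\|\le\epsilon\|A\|\|v\|,$$

and all other operations are exact. With $z_{-1}=0$ and $c_0=0$, define

$$f_j=Az_j-c_jz_{j-1}-a_jz_j-c_{j+1}z_{j+1}.$$

Collecting columns $0,\dots,n-1$ gives

$$AZ_n=Z_nT_n+c_nz_ne_{n-1}^T+F_n, \tag{3.1}$$

where $T_n$ is tridiagonal. This is the scaled recurrence [2, (3.23)]. It becomes exact for $A+\delta A$ precisely when $\delta A\,Z_n=-F_n$. The choice in [2, Theorem 4.4] is $\delta A=-F_nZ_n^+$.

Throughout, we fix

$$0<\omega\le1/16,\qquad \mu=1/(4\omega)\ge4.$$

We call $(a_j,c_{j+1})$ *pair $j$*. It is *regular* if $|a_j|\le5$ and $\omega/2\le c_{j+1}\le5$. The *amplification factor* $\mathcal A\in[0,\infty]$ of a method is the supremum of $\max_{j<n}\|f_j\|/\epsilon$. The supremum is over all symmetric $A$ with spectrum in $[1,4]$, all unit $b$, all $0<\epsilon\le1/4$, and all returned recurrences whose pairs are regular. This factor measures $F_n$, and is distinct from the factor $1+K_{k,j}$ in the residual bound of [2].

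**3.1. Upper bounds.** Algorithm 1 has two kinds of outer loop. The *refreshing* loop is a shortened form of the loop in [3] and uses $2s-2$ SpMVs. The *recycling* loop follows [9] and uses $s$. A prime denotes coordinates with respect to the columns of $V$, and a column of $V$ is represented by the corresponding unit vector.

---

**Algorithm 1.** One outer loop, from iteration $n$ to iteration $n+s$.

1. Set $y_0=z_n$ and build $V$ in one of two ways.
   - *Refreshing* ($s\ge2$). Compute $y_{i+1}=\mathrm{fl}(Ay_i)/5$ for $0\le i\le s-2$. Set $u_0=(5y_1-c_nz_{n-1})/10$ and compute $u_{i+1}=\mathrm{fl}(Au_i)/5$ for $0\le i\le s-2$. Set $V=[y_0,\dots,y_{s-1},u_0,\dots,u_{s-1}]$.
   - *Recycling* ($s\le n$). Compute $y_{i+1}=\mathrm{fl}(Ay_i)/5$ for $0\le i\le s-1$. Set $V=[z_{n-s},\dots,z_{n-1},y_0,\dots,y_s]$.
2. Synchronize to obtain $G=V^TV$.
3. Define $B$ on the columns of $V$ by $By_i'=5y_{i+1}'$ and $Bu_i'=5u_{i+1}'$ whenever the next column exists, and by $Bz_j'=c_jz_{j-1}'+a_jz_j'+c_{j+1}z_{j+1}'$ for the recycled columns with $n-s<j<n$. Its other columns are zero.
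4. For $j=n,\dots,n+s-1$, set $w=Bz_j'-c_jz_{j-1}'$, except that $w=10u_0'$ in the first step of a refreshing loop. Then set
$$a_j=(z_j')^TGw,\qquad c_{j+1}^2=(w-a_jz_j')^TG(w-a_jz_j'),\qquad z_{j+1}'=(w-a_jz_j')/c_{j+1}.$$
5. Set $z_j=Vz_j'$ for $n<j\le n+s$.

---

In exact arithmetic this is the Lanczos process. A *cycle* is a refreshing loop followed by recycling loops, each of which is no longer than the earlier loops of that cycle together.

**Lemma 3.1.** *Let $\|A\|\le4$ and $\epsilon\le1/4$. If $c_n\le5$ and the pairs computed in a refreshing loop of length $s$ are regular, then its columns satisfy $\|f_j\|\le\epsilon\mu^{5s}$. A method that repeats a cycle of $S$ iterations has $\mathcal A\le\mu^{5S}$.*

*Proof.* All $y_i$ and $u_i$ have norm at most 1, so each SpMV has error at most $4\epsilon$. Step 4 gives $f_j=(AV-VB)z_j'$, including in the exceptional first step.

By induction on $i\ge1$, the vector $z_{n+i}'$ is supported on $y_0,\dots,y_{i-1},u_0,\dots,u_{i-1}$ in a refreshing loop. In a recycling loop it is supported on $z_{n-i},\dots,z_{n-1},y_0,\dots,y_i$. For $0\le i<s$, each column of $AV-VB$ on the support of $z_{n+i}'$ is therefore an SpMV error up to sign or, in a recycling loop, one of $f_{n-s+1},\dots,f_{n-1}$.

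We have $\|B\|_1\le15$, so step 4 gives $\|z_{n+i}'\|_1\le(50/\omega)^i$. Also $50/\omega=200\mu\le\mu^5$. Hence a refreshing loop has $\|f_j\|\le4\epsilon\mu^{5(s-1)}$, and a recycling loop has

$$\|f_j\|\le\mu^{5(s-1)}\max\{4\epsilon,\|f_{n-s+1}\|,\dots,\|f_{n-1}\|\}.$$

The columns on the right belong to the current cycle. Induction over the loops of the cycle completes the proof. ∎

**3.2. Reduction to polynomials.** For the lower bounds we take $b=e_0$ and an infinite symmetric tridiagonal matrix $J$, with diagonal entries $a_j$ and off-diagonal entries $c_{j+1}$ satisfying

$$|a_j-2|\le1/2,\qquad 0<c_{j+1}\le\omega. \tag{3.2}$$

Its leading blocks have spectrum in $[1,3]$. Let $\mathcal J_\omega$ be the set of such matrices with every $c_{j+1}\ge\omega/2$. Define $q_{-1}=0$, $q_0=1$ and

$$c_{j+1}q_{j+1}=(x-a_j)q_j-c_jq_{j-1}. \tag{3.3}$$

Then $q_j(J)e_0=e_j$. Thus $\psi(J)e_0$ is the coefficient vector of $\psi$ in the basis $q_j$, and we write $\|\psi\|$ for its norm. An exact run up to degree $n$ is the same on every leading block of order greater than $n$.

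Inner products between polynomials of degree at most $n$ depend only on pairs $0,\dots,n-1$. This has the following consequence.

**(P)** *If an outer loop leads from degree $n$ to degree $n'$, then $n'$ and all arguments of that loop, as polynomials, are determined by pairs $0,\dots,n-1$. We may inspect them before choosing pairs $n,\dots,n'-1$.*

Suppose an outer loop of the exact run on $J$ ends at degree $n$. A linear functional $\ell$ on the polynomials of degree less than $n$ is *admissible* at that point if $|\ell(v)|\le\|v\|$ for every argument $v$ used so far.

**Lemma 3.2.** *Let $J$ satisfy (3.2), let $\ell\ne0$ be admissible, and set $w=(\ell(q_0),\dots,\ell(q_{n-1}),0)^T$. For every $\epsilon>0$ there is a symmetric $A$ of order $n+1$ with spectrum in $[1,4]$, and a run on $A$ with precision $\epsilon$, that returns $z_j=e_j$ and the pairs of $J$. In this run, every $\delta A$ that makes (3.1) exact satisfies*

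$$\|\delta A\|\ge\min\{1,\epsilon\|w\|\}.$$

*If $\epsilon\|w\|\le1$, then $\|f_j\|=\epsilon|\ell(q_j)|$ for all $j<n$.*

*Proof.* Truncate $J$ to order $n+1$. Let $\eta=\min\{1,\epsilon\|w\|\}$ and $A=J+\eta ww^T/\|w\|^2$. Every argument $v$ of the exact run on $J$ satisfies

$$\|Jv-Av\|=\eta|\ell(v)|/\|w\|\le\epsilon\|v\|. \tag{3.4}$$

Since $\|A\|\ge1$, we may answer each SpMV with $\mathrm{fl}(Av)=Jv$. The method then repeats its exact run on $J$. Hence $F_n=(A-J)Z_n$, which has norm $\eta$, and $\|f_j\|=\eta|\ell(q_j)|/\|w\|$. Finally, $\|\delta A\|\ge\|\delta A\,Z_n\|=\eta$. ∎

Let $\Lambda$ be the supremum of $|\ell(q_j)|$ over all $J\in\mathcal J_\omega$, all outer loops, all admissible $\ell$, and all $j<n$. The coefficient of $q_0$ is an admissible functional. Together with Lemma 3.2 for small $\epsilon$, this gives

$$\mathcal A\ge\Lambda\ge1.$$

We set $\lambda=\log_\mu\Lambda$ and prove our lower bounds for $\lambda$.

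**3.3. Comments.** If $\epsilon>1/\Lambda$, Lemma 3.2 produces a run with $\|\delta A\|\ge1$. A method therefore needs at least $\log_2\Lambda$ bits to guarantee a small perturbation. In that run $\|Z_n^TAZ_n-T_n\|=1$, although the computed vectors are exactly orthonormal.

The lower bounds also hold in the componentwise model of [2], where $|\mathrm{fl}(Av)-Av|\le\epsilon N|A||v|$ for a matrix of order $N$. To see this, let $E=I+\mathbf 1\mathbf 1^T/N$, and replace $A$ and each vector $v$ by

$$\hat A=\frac12\begin{bmatrix}E+A&E-A\\E-A&E+A\end{bmatrix},\qquad \hat v=\frac1{\sqrt2}\begin{bmatrix}v\\-v\end{bmatrix}.$$

The inner products are unchanged and the spectrum stays in $[1,4]$. Every entry of $|\hat A||\hat v|$ is at least $\|v\|/(\sqrt2N)$, so the errors (3.4) are permitted. We do not claim that a particular rounding mode produces them.

## 4. Bounds on the amplification factor for constant block size

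We begin with methods that do no redundant work, since this case shows the mechanism most simply. Write $\xi=(x-2)/\omega$.

**Theorem 4.1.** *Consider a method with constant block size $s\ge3$ and no redundant SpMVs. For every $k\ge1$ and $\epsilon>0$ there is a symmetric matrix of order $sk+1$ with spectrum in $[1,4]$, and a run of $k$ outer loops with precision $\epsilon$ and regular pairs, in which every $\delta A$ that makes (3.1) exact satisfies*

$$\|\delta A\|\ge\min\{1,\ \epsilon(2\mu)^{(s-2)k+1}\}.$$

*Moreover, $\mathcal A=\infty$.*

*Proof.* For later use, we start the construction at the beginning $m_0$ of any outer loop. The theorem needs only $m_0=0$. Define $\ell$ by

$$\ell(q_j)=0\ \ (j<m_0),\qquad \ell(q_{m_0})=1,\qquad \ell(v_j)=0\ \ (j>m_0).$$

This functional is admissible as long as no redundant SpMV occurs after the start. By (P), when an outer loop begins at $n$, the functional is already determined up to degree $n+s-1$.

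For $j\ge m_0$ take $c_{j+1}=\omega$ and $a_j=2-\omega\tau_j$, with $\tau_j=\pm2\mu$. By (3.3), $q_{j+1}=\phi+\tau_jq_j$, where $\phi$ does not depend on $\tau_j$. If $\ell$ is already determined on degree $j+1$, one of the two signs gives

$$|\ell(q_{j+1})|\ge2\mu|\ell(q_j)|. \tag{4.1}$$

In the first outer loop we use (4.1) $s-1$ times, and obtain $|\ell(q_{m_0+s-1})|\ge(2\mu)^{s-1}$. The last sign in each loop is arbitrary.

In a later loop beginning at $n$, take $\tau_n=\tau$ and $\tau_{n+1}=-\tau$. Then

$$q_{n+2}=(\xi^2-\tau^2-1)q_n-\xi q_{n-1}+\tau q_{n-1}.$$

Only the last term depends on the sign of $\tau$. Since $s\ge3$, we can choose this sign so that $|\ell(q_{n+2})|\ge2\mu|\ell(q_{n-1})|$. Using (4.1) another $s-3$ times gives

$$|\ell(q_{n+s-1})|\ge(2\mu)^{s-2}|\ell(q_{n-1})|.$$

After $k$ loops we have $|\ell(q_{m_0+sk-1})|\ge(2\mu)^{(s-2)k+1}$. Lemma 3.2 gives the first claim. Letting $k\to\infty$ gives $\Lambda=\infty$. ∎

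For example, take $\omega=1/16$, $s=4$ and $\epsilon=2^{-53}$. Then nine outer loops suffice to force $\|\delta A\|\ge1$ on a matrix of order 37. The restriction $s\ge3$ is necessary, because a refreshing loop of length 2 has no redundant SpMVs.

A single redundant SpMV can destroy the admissibility of the functional above. To withstand many of them, we make a whole space of functionals grow at once. Call a pair *flat* if it equals $(2,\omega)$. The next lemma shows that altering two pairs reflects an old polynomial into a new one.

**Lemma 4.2.** *Let $g\ge1$ and $p=m+g$, and suppose pairs $m,\dots,p-1$ are flat. Let $|\tau|\le1/2$ and $\gamma=\sqrt{1-\tau^2}$. Take pair $p$ to be $(2-\tau\omega,\gamma\omega)$, pair $p+1$ to be $(2+\tau\omega,\omega)$, and pairs $p+2,\dots,p+g$ to be flat. Then*

$$\gamma\,q_{m+2g+1}=\phi+\tau q_m,$$

*where $\phi$ has degree $m+2g+1$ and does not depend on $\tau$.*

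*Proof.* Let $\bar q_j$ be the polynomials obtained when all pairs from $m$ on are flat. Then $\bar q_j=q_j$ for $j\le p$, and $\xi\bar q_j=\bar q_{j+1}+\bar q_{j-1}$ for $j>m$. We claim that

$$\gamma q_{p+i}=\bar q_{p+i}+\tau\bar q_{p+1-i},\qquad 1\le i\le g+1.$$

For $i=1$ and $i=2$, (3.3) gives

$$\begin{aligned}\gamma q_{p+1}&=(\xi+\tau)\bar q_p-\bar q_{p-1}=\bar q_{p+1}+\tau\bar q_p,\\ \gamma q_{p+2}&=(\xi-\tau)(\bar q_{p+1}+\tau\bar q_p)-(1-\tau^2)\bar q_p=\bar q_{p+2}+\tau\bar q_{p-1}.\end{aligned}$$

For $2\le i\le g$, both sides of the claim satisfy the recurrence $\psi_{i+1}=\xi\psi_i-\psi_{i-1}$. This proves the claim, and the lemma is the case $i=g+1$. ∎

We now describe how the pairs will be chosen. Suppose pairs $0,\dots,m_0-1$ of a matrix in $\mathcal J_\omega$ are fixed, and an outer loop begins at $m_0$. For an integer $d\ge1$, a *phase of width $d$* is a sequence of consecutive outer loops starting there. The phase is *live* in an outer loop if it contains at most $d/2$ redundant SpMVs up to and including that loop.

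During a phase we keep a *marker* $m$ and a *score* $W$, initially $m_0$ and $0$. For an outer loop from $n$ to $n'$, set

$$g=\max\{n-m,d\},\qquad h=(n'-d-m)-2g-2. \tag{4.2}$$

We then make one of two moves.

- *Wait.* Make pairs $n,\dots,n'-1$ flat.
- *Advance.* This is allowed if the phase is live and $h\ge0$. Choose pairs $n,\dots,n'-1$ as in the next proof, move the marker to $n'-d$, and add $h$ to $W$.

**Lemma 4.3.** *Assume $\Lambda<\infty$. The pairs in the advances can be chosen within $\mathcal J_\omega$ so that, for any sequence of moves,*

$$W\le2\lambda+\tfrac52(d-1).$$

*Proof.* The score changes only while the phase is live, so we consider only those loops. Our choices will keep pairs $m_0,\dots,m_0+d-1$ flat. They will also ensure that pairs $m,\dots,n-1$ are flat whenever a loop begins at $n$. In particular, $q_0,\dots,q_{m_0+d-1}$ are fixed from the start.

*Step 1: a space of admissible functionals.* Define a linear map $L$ from polynomials to $\mathbb R^d$ by

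$$Lq_j=0\ \ (j<m_0),\qquad Lq_{m_0+i}=e_i\ \ (0\le i<d),\qquad Lv_j=0\ \ (j\ge m_0+d).$$

By (P), when a loop from $n$ to $n'$ begins, $L$ is determined on all degrees below $\max\{n',m_0+d\}$.

Let $\mathcal S\subseteq\mathbb R^d$ be the orthogonal complement of the vectors $Lv$, where $v$ ranges over the redundant arguments of the phase so far. Its dimension $r$ is at least $d/2$. Let $Q\in\mathbb R^{r\times d}$ have orthonormal rows spanning $\mathcal S$.

At the end of each loop, $\nu^TL$ is admissible for every unit $\nu\in\mathcal S$. Indeed, an argument of degree below $m_0+d$ satisfies $\|Lv\|\le\|v\|$. Any other argument belongs to the phase and is annihilated by $\nu^TL$. Since $\Lambda\ge1$, it follows that between loops, at degree $n$,

$$\|QLq_j\|\le\Lambda\qquad\text{for }j<\max\{n,m_0+d\}. \tag{4.3}$$

*Step 2: a volume.* Define the $d\times d$ matrix

$$H(\psi)=\big[L\psi,\ L((x-2)\psi),\ \dots,\ L((x-2)^{d-1}\psi)\big].$$

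Since $|a_j-2|+c_j+c_{j+1}\le1$, the polynomial $(x-2)^iq_m$ is a combination of $q_0,\dots,q_{m+i}$ whose coefficients have absolute sum at most 1. Between loops we have $m+d\le\max\{n,m_0+d\}$, so (4.3) gives

$$\|QH(q_m)\|\le M:=\sqrt d\,\Lambda. \tag{4.4}$$

Let $\Phi$ be the product of the $r$ singular values of $QH(q_m)$. Initially $Q=I$, and $H(q_{m_0})$ is triangular with diagonal $1,\omega,\dots,\omega^{d-1}$. Since $\omega\ge\mu^{-2}$, the initial value of $\Phi$ is at least $\mu^{-d(d-1)}$.

*Step 3: the effect of redundant SpMVs.* At the start of a loop, its redundant arguments and their images under $L$ are known, so we update $\mathcal S$ at once. Suppose its dimension drops by $t$. Up to an orthogonal transformation, this deletes $t$ rows of $QH(q_m)$. By interlacing, the $i$th largest new singular value is at least the $(i+t)$th largest old one. By (4.4), $\Phi$ decreases by a factor of at most $M^t$. Waiting causes no further change.

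*Step 4: the effect of an advance.* Use the updated $Q$, $r$ and $\Phi$. Let $Y\in\mathbb R^{d\times r}$ hold right singular vectors of $QH(q_m)$, and define

$$D(\psi)=\det\big(QH(\psi)Y\big),\qquad \deg\psi\le n'-d.$$

This function is fixed before we choose the pairs of the loop, and it is homogeneous of degree $r$. We have $|D(q_m)|=\Phi$. For every $\psi$, the value $|D(\psi)|$ is at most the product of the singular values of $QH(\psi)$.

Chebyshev's theorem [14] states that a real polynomial of degree at most $r$, with coefficient $c$ at $\tau^r$, reaches modulus at least $2|c|(\tau_0/2)^r$ on $[-\tau_0,\tau_0]$. Hence

$$\max_{|\tau|\le\tau_0}|D(\phi+\tau\psi)|\ge(\tau_0/2)^r|D(\psi)|. \tag{4.5}$$

Make any unchosen pairs before $m+g$ flat, and apply Lemma 4.2. By (4.5) with $\tau_0=1/2$, and because $\gamma\le1$, some $\tau$ gives

$$|D(q_{m+2g+1})|\ge4^{-r}\Phi\ge\mu^{-r}\Phi.$$

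Next, for each of the $h+1$ indices $j=m+2g+1,\dots,n'-d-1$, take pair $j$ to be $(2-\tau\omega,\omega)$ with $|\tau|\le2\mu$. Then $q_{j+1}=\phi+\tau q_j$ with $\phi$ independent of $\tau$. By (4.5), we can arrange that $|D(q_{j+1})|\ge\mu^r|D(q_j)|$. Make the last $d$ pairs of the loop flat.

All these pairs are allowed in $\mathcal J_\omega$, and the flatness conditions are preserved. Moving the marker to $n'-d$ multiplies $\Phi$ by at least $\mu^{rh}\ge\mu^{dh/2}$.

*Step 5: comparison.* At the end of any live loop, Steps 2 to 4 give

$$M^r\ge\Phi\ge\mu^{-d(d-1)}\,\mu^{dW/2}\,M^{-(d-r)}.$$

Thus $\sqrt d\,\Lambda\ge\mu^{W/2-(d-1)}$. The lemma follows because $\sqrt d\le2^{(d-1)/2}\le\mu^{(d-1)/4}$. ∎

This lemma yields the trade-off for constant block size.

**Theorem 4.4.** *Let $s\ge3$ and $0<\theta\le1/128$. Every method with constant block size $s$ and redundancy $\theta$ has*

$$\mathcal A\ge\Lambda\ge\mu^{s/(128\theta)}.$$

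*Some such method has $\mathcal A\le\mu^{6s/\theta}$.*

*Proof.* For the upper bound, repeat a cycle of $\lceil1/\theta\rceil$ loops of length $s$. It has $S=s\lceil1/\theta\rceil$ iterations and $s-2\le\theta S$ redundant SpMVs. Since $5S\le6s/\theta$, Lemma 3.1 applies.

For the lower bound we may assume $\Lambda<\infty$. We construct $J\in\mathcal J_\omega$ whose exact run splits into stretches, each with at most $8\lambda+9s/2$ iterations and at least $s/8$ redundant SpMVs.

Suppose first that $s\ge8$. Each stretch is a phase of width $d=\lfloor s/4\rfloor$. We advance while the phase is live. In the first loop in which it is not live, we wait and then end the phase. The first advance has $h=s-3d-2\ge0$, and each later one has $h=s-2d-2\ge s/4$. If there are $R$ advances, Lemma 4.3 gives

$$(R-1)s/4\le2\lambda+5s/8.$$

The phase therefore ends, after $s(R+1)\le8\lambda+9s/2$ iterations. It contains at least $(d+1)/2\ge s/8$ redundant SpMVs.

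Now suppose that $3\le s\le7$. We follow the construction in Theorem 4.1 until a loop contains a redundant SpMV. We give that loop flat pairs and start again. The number $R$ of loops before it satisfies $(s-2)R\le\lambda$. The stretch therefore has at most $3\lambda+s$ iterations, and it contains at least $1\ge s/8$ redundant SpMVs.

In both cases, applying (2.1) to more and more stretches gives $\theta(8\lambda+9s/2)\ge s/8$. Hence

$$\lambda\ge\frac{s}{64\theta}-\frac{9s}{16}\ge\frac{s}{128\theta}.\qquad ∎$$

Up to the constant in the exponent, periodic refreshing is thus the best use of a small budget of extra SpMVs. Taking $\omega=1/16$ and using Section 3.3, we find that guaranteeing $\|\delta A\|<1$ requires at least $s/(64\theta)$ bits.

## 5. The variable block size case

A method with variable block sizes can follow an expensive refreshing loop with cheap loops of increasing length. We show that this replaces the factor $1/\theta$ in Theorem 4.4 by a logarithm, and that no schedule does better in order, even an adaptive one. We first bound the length of a single loop.

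**Lemma 5.1.** *Assume $\Lambda<\infty$. In an exact run on any $J\in\mathcal J_\omega$, every outer loop satisfies $s_k\le2\lambda+5+11t_k$.*

*Proof.* By (P), changing the pairs from $n_k$ onward does not affect $s_k$ or $t_k$. Start a phase of width $d=2t_k+1$ at this loop. It is live, and $h=s_k-6t_k-5$. If $h<0$, the claim is immediate. Otherwise we advance, and Lemma 4.3 gives $h\le2\lambda+5t_k$. ∎

**Theorem 5.2.** *Let $s\ge32$ and $0\le\theta\le1/32$, and set $\rho=\min\{s,1/\theta\}$, with $\rho=s$ if $\theta=0$. Every method with average block size $s$ and redundancy $\theta$ has*

$$\mathcal A\ge\Lambda\ge\mu^{(s\log_2\rho)/80}.$$

*Some such method has $\mathcal A\le\mu^{20s\log_2\rho}$.*

*Proof.* For the upper bound, repeat a cycle of $R$ loops with lengths

$$\sigma,\ \sigma,\ 2\sigma,\ 4\sigma,\ \dots,\ 2^{R-2}\sigma.$$

It has $S=2^{R-1}\sigma$ iterations and $\sigma-2$ redundant SpMVs. Let $R$ be the least positive integer for which $2^{R-1}\theta\ge1$ or $2^R\ge sR$, and let $\sigma=\lceil sR/2^{R-1}\rceil$.

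The integer $\lfloor2\log_2\rho\rfloor$ meets the first condition if $\rho=1/\theta$, and the second if $\rho=s$. Hence $2\le R\le2\log_2\rho$. By minimality, $2^{R-1}<s(R-1)$. It follows that $\sigma\ge2$ and $sR\le S\le2sR$, so the method has average block size $s$.

If $2^R\ge sR$, then $\sigma=2$ and no SpMV is redundant. Otherwise $\sigma-2<S/2^{R-1}\le\theta S$. In either case the redundancy is $\theta$. Lemma 3.1 applies with $5S\le20s\log_2\rho$.

For the lower bound, assume $\Lambda<\infty$. Summing Lemma 5.1 gives $n_k\le(2\lambda+5)k+11X_k$. We divide by $n_k$, use (2.1), and let $k\to\infty$, to obtain

$$1\le\frac{2\lambda}{s}+\frac5s+11\theta\le\frac{2\lambda}s+\frac12.$$

Thus $\lambda\ge s/4$, which proves the claim for $\rho\le2^{20}$.

Let $\rho>2^{20}$ and $d=\lceil\lambda/\sqrt\rho\,\rceil$. Since $\lambda\ge\rho/4\ge\sqrt\rho$, we have

$$\lambda/\sqrt\rho\le d\le2\lambda/\sqrt\rho\le\lambda/500.$$

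We construct $J$ from consecutive phases of width $d$, using these rules in each outer loop.

1. If the phase is not live, wait and end the phase. Call this an ending of type I.
2. If it is live and $n'-d-m\ge4g+4$, advance.
3. Otherwise wait. If then $n'-m>\lambda$, end the phase. Call this an ending of type II.

We first bound the length of a phase. By (4.2), each advance scores at least half the distance that the marker moves. Lemma 4.3 therefore gives $m-m_0\le4\lambda+5d$. Every loop of the phase begins with $n-m\le\lambda$. Since $n_k\to\infty$, the phase must end. By Lemma 5.1, its number of iterations is at most

$$(4\lambda+5d)+\lambda+(2\lambda+5+11t)\le8\lambda+11t, \tag{5.1}$$

where $t$ counts the redundant SpMVs in its last loop.

We next count the phases. A phase of type I contains more than $d/2$ redundant SpMVs. In a phase of type II, we have $g=d$ at the start and after each advance. Each wait under rule 3 gives $n'-m\le4g+3+d\le8g$, so it multiplies $g$ by at most 8. The number of loops in such a phase is therefore at least

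$$\log_8(\lambda/d)\ge(\log_2\rho-2)/6\ge0.15\log_2\rho.$$

Suppose a phase ends after $k$ outer loops in all. Then at most $2X_k/d$ phases have had type I, and at most $k/(0.15\log_2\rho)$ have had type II. Summing (5.1) gives

$$n_k\le(16\sqrt\rho+11)X_k+\frac{54\lambda k}{\log_2\rho}.$$

We divide by $n_k$ and pass to the limit, using (2.1) and $\theta\le1/\rho$. This gives

$$1\le\frac{16\sqrt\rho+11}{\rho}+\frac{54\lambda}{s\log_2\rho}\le0.02+\frac{54\lambda}{s\log_2\rho}.$$

Hence $\lambda\ge(s\log_2\rho)/80$. ∎

The contrast with Section 4 is strongest when $\theta=0$. No constant block size $s\ge3$ then has a finite amplification factor. Repeating the schedule $2,2,4,8,\dots,2^{R-1}$ has one, while using exactly one SpMV per iteration.

## 6. Extensions: local error bounds

For every column of an outer loop except the first, the bound [2, (3.19)] involves only quantities from that loop. We now determine the exact cost of such a property.

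Say that a method with constant block size $s$ has a *local error bound* if there is a constant $C$ such that $\|f_j\|\le C\epsilon$ for the columns returned by an outer loop, whenever the following hold:

- the spectrum of $A$ lies in $[1,4]$ and $\epsilon\le1/4$;
- all coefficients returned so far have modulus at most 5;
- the pairs of that outer loop are regular.

The off-diagonal coefficients of earlier loops may be arbitrarily small.

**Theorem 6.1.** *Let $s\ge3$. Some method with constant block size $s$ and $2s-2$ SpMVs in each outer loop has a local error bound. No method with constant block size $s$ and at most $2s-3$ SpMVs in each outer loop has one, even if the first two columns of each loop are exempt.*

*Proof.* The first claim follows from Lemma 3.1, using only refreshing loops.

For the second, note that the arguments of the first outer loop are fixed polynomials. Choose $a_0\in[3/2,5/2]$ so that it is not a root of any nonzero one. Let $c_1=\zeta$ be small, and make pairs $1,\dots,s-1$ flat. Each argument $v$ of the first loop satisfies

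$$v(J)e_0=v(a_0)e_0+O(\zeta)\qquad(\zeta\to0).$$

Hence there is $C_1>0$ such that, for all small $\zeta$, the coefficients of $q_1,\dots,q_{s-1}$ in each such $v$ have norm at most $C_1\zeta\|v\|$.

Now consider the functionals on polynomials of degree below $2s$ that satisfy

$$\ell(q_0)=\ell(q_1)=0,\qquad \ell(v_j)=0\quad(s\le j<2s).$$

They form a space of dimension $s-2$, parametrized by $\ell(q_2),\dots,\ell(q_{s-1})$. The second outer loop has at most $s-3$ redundant arguments. Some nonzero $\ell$ in this space therefore annihilates every argument of that loop. Scale it so that

$$\big\|(\ell(q_2),\dots,\ell(q_{s-1}))\big\|=1/(C_1\zeta).$$

By (P), this $\ell$ is admissible after the second loop, however we choose pairs $s,\dots,2s-1$.

Some index $2\le m\le s-1$ has $|\ell(q_m)|\ge1/(C_1\zeta\sqrt s)$. Apply Lemma 4.2 with $g=s-m$, and make the remaining pairs flat. The index $j=m+2g+1$ satisfies $s+2\le j\le2s-1$. For one of the choices $\tau=\pm1/2$,

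$$|\ell(q_j)|\ge\frac{|\ell(q_m)|}{2}\ge\frac1{2C_1\zeta\sqrt s}.$$

All pairs of the second loop are regular. For sufficiently small $\epsilon$, Lemma 3.2 gives a run with $\|f_j\|/\epsilon=|\ell(q_j)|$. This ratio is unbounded as $\zeta\to0$. ∎

At most one of the $2s-1$ SpMVs in [2, Algorithm 1] can thus be saved in every outer loop if the error bound is to be local.

The constants in the exponents of Theorems 4.4 and 5.2 have not been optimized, and their sharp values remain open. We also do not know whether these two theorems extend to methods that return their recurrence only at the end of the computation. Theorem 4.1 does extend to them, since its functional stays admissible in all later outer loops. Finally, the CG residuals on our matrices decrease geometrically, so a corresponding trade-off for the attainable accuracy would need a different construction.
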